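\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\len}{len}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ox}{\overline{x}}

\title{On the Length of Projected Trajectories and the Cost of Windup in Anti-Windup Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anti-windup gradient flow steers a saturated actuator to the solution of a constrained optimization problem. We ask how far the actuator travels on the way, i.e., how long the projected trajectory is. For convex problems in $\bbR^n$, this length is finite for the projected gradient flow (anti-windup time constant $K=0$) and can be infinite without anti-windup ($K=\infty$). We prove that it is finite for every $0<K<\infty$, every closed convex set, and every continuously differentiable convex cost with a minimizer. For each $n\ge3$, the worst-case length is $\sqrt{(\ln\rho)/2}+O(1)$ times the initial distance to the optimizers, where $\rho$ is $K$ in dimensionless form. Linear programs in three variables attain this growth, whereas in the plane the length is bounded uniformly in $K$. The proof extends the Manselli--Pucci argument to curves that are self-contracted only on average over a fading memory.
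\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} actuator driven by a saturated integrator follows the projection of the integrator state onto the set of admissible inputs. The length of this projected trajectory is the total movement demanded of the actuator, and thus a natural measure of wear. Convergence alone does not bound it, since a curve can reach its limit through infinitely many corrections of infinite total size.

Hauswirth, D\"orfler, and Teel~\cite{hdt} studied projected trajectories of gradient feedback loops with anti-windup, which are a building block of feedback-based optimization~\cite{oblique,survey}. They showed that these trajectories are absolutely continuous, never increase the cost, and approach the set of critical points. On a convex set this is true however weak the anti-windup action is. Their theorem therefore does not distinguish a well-tuned loop from a poorly tuned one, and it does not say whether the total movement is finite.

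We show that any amount of anti-windup makes the movement finite on convex problems, and we determine its worst-case dependence on the tuning up to an additive constant.

\subsection{Simplified Problem Formulation}

Let $P_\calC$ be the Euclidean projection onto a closed convex set $\calC\subset\bbR^n$, and let $\Phi$ be convex and continuously differentiable. The problem
\begin{equation}\label{eq:prob}
\text{minimize}\quad\Phi(x)\quad\text{subject to}\quad x\in\calC
\end{equation}
is solved in~\cite{hdt} by the \emph{anti-windup gradient flow}
\begin{equation}\label{eq:aw}
\dot x=-\nabla\Phi(\ox)-\tfrac1K(x-\ox),\qquad\ox:=P_\calC(x),
\end{equation}
with time constant $K>0$. Our question is whether $\ox$ has finite length and, if so, how the length depends on $K$.

The two extreme tunings give opposite answers. As $K\to0^+$, one recovers the projected gradient flow~\cite{oblique}. Its trajectories are \emph{self-contracted}: the distance to any later point of the trajectory is non-increasing until that point is reached. The length of such a curve is at most a dimensional constant times its diameter~\cite{mp,dddl,lmv}.

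For $K=\infty$, on the other hand, \eqref{eq:aw} is continuous-time dual averaging~\cite{nesterov,ms}. Known examples for Tikhonov regularization~\cite{torralba,bp} then yield projected trajectories of infinite length, even for a linear cost in $\bbR^3$ (see Remark~\ref{rem:infty}).

\subsection{Contributions}

Let $D$ be the distance from $x(0)$ to the optimizers of~\eqref{eq:prob}, let $\Delta$ be the optimality gap of $\ox(0)$, and set $\rho:=K\Delta/D^2$. We prove the following.
\begin{enumerate}
\item For every $K>0$ and every initial condition, the length of $\ox$ is at most $D\big(\Gamma_n+\sqrt{(\ln_+\rho)/2}\big)$, where $\Gamma_n$ depends only on $n$. We need no regularity of the boundary of $\calC$, no Lipschitz gradient, and no growth condition.
\item For every $n\ge3$, the term $\sqrt{(\ln\rho)/2}$ is exact, including its constant. For $n\le2$ it can be dropped.
\item The length remains finite for quasi-convex costs with a locally Lipschitz gradient.
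\end{enumerate}
In particular, any $K\le D^2/\Delta$ gives a guarantee of the same form as for the projected gradient flow, and larger values cost only the square root of a logarithm.

\subsection{Solution Approach \& Related Work}

There are two standard routes to finite length. The first uses a Kurdyka--\L{}ojasiewicz inequality. It has been followed for forward-backward dynamics~\cite{bc} and for algorithms built on Robinson's normal map~\cite{robinson,om}, which is the negative of the vector field in~\eqref{eq:aw}. Smooth convex functions need not satisfy such an inequality~\cite{bp}.

The second route uses self-contractedness, a notion named in~\cite{dls}, and the mean width argument of Manselli and Pucci~\cite{mp}. It covers convex gradient flows~\cite{dddl}, gradient descent~\cite{gbr}, and the proximal gradient method~\cite{bd}, and it tolerates small multiplicative errors~\cite{ddd}. All these bounds are independent of the problem data, so our lower bound shows that they cannot hold for~\eqref{eq:aw}. The obstruction is the memory stored in $x-\ox$. That memory can destroy finite length altogether was recently shown by Ryu~\cite{ryu} for Nesterov's flow.

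Our main observation is that $\ox(t)$ is closer to each of its future points than its \emph{past} is, in a mean square sense with weights that fade at rate $1/K$. We prove that, for any bounded curve with this property, the distance between the present and the recent past is integrable in time. Convexity of $\Phi$ then converts this into a bound on the length.

Several ingredients are borrowed. Lemma~\ref{lem:proj} is essentially from~\cite{hdt}. The function $V_z$ below is the usual Lyapunov function of dual averaging~\cite{nesterov,ms}. Lemma~\ref{lem:width} adapts the mean width estimates of~\cite{mp,dddl,ddd} to additive errors. The weighted energy estimate in Lemma~\ref{lem:early} is classical for gradient flows~\cite{brezis}. A square root of a logarithm also appears in~\cite{gbr}, for the condition number of unconstrained quadratics in growing dimension. Here it arises in fixed dimension and for linear costs.

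\subsection{Organization}

Section~\ref{sec:prelim} collects basic facts on projections, and Section~\ref{sec:avg} develops the geometric tool. The main results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm, inner product, and closed unit ball of $\bbR^n$ are $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, and $\bbB$. We write $d_\calC$ for the distance to $\calC$, and $\ln_+\rho:=\ln\max\{1,\rho\}$. For a locally Lipschitz curve $y:[0,\infty)\to\bbR^n$ and a measurable set of times $J$, let $\len(y;J):=\int_J\|\dot y\|\,dt$ and $\len(y):=\len(y;[0,\infty))$. We use $\ox:=P_\calC(x)$ for both points and curves.

\subsection{Convex Sets \& Projected Trajectories}

Let $\calC$ be non-empty, closed, and convex. A point $p\in\calC$ equals $P_\calC(x)$ if and only if
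\begin{equation}\label{eq:vi}
\langle x-p,z-p\rangle\le0\qquad\forall z\in\calC.
\end{equation}
Hence $\langle x-x',\ox-\ox'\rangle\ge\|\ox-\ox'\|^2$, and $P_\calC$ is $1$-Lipschitz. For $z\in\calC$ define
\begin{equation}\label{eq:V}
\begin{split}
V_z(x)&:=\|x-z\|^2-d_\calC^2(x)\\
&\phantom{:}=\|\ox-z\|^2+2\langle x-\ox,\ox-z\rangle.
\end{split}
\end{equation}
Since $\nabla d_\calC^2(x)=2(x-\ox)$, we have $\nabla V_z(x)=2(\ox-z)$. Moreover, \eqref{eq:vi} gives
\begin{equation}\label{eq:Vb}
\|\ox-z\|^2\le V_z(x)\le\|x-z\|^2.
\end{equation}

\begin{lemma}\label{lem:proj}
If $x$ is a continuously differentiable curve, then $\ox$ is locally Lipschitz and, almost everywhere,
\[
\langle x-\ox,\dot{\ox}\rangle=0,\qquad\langle\dot x,\dot{\ox}\rangle\ge\|\dot{\ox}\|^2.
\]
\end{lemma}

\begin{proof}
Local Lipschitz continuity is inherited from $x$. Let $t>0$ be a point of differentiability of $\ox$. By~\eqref{eq:vi}, the map $s\mapsto\langle x(t)-\ox(t),\ox(s)\rangle$ is maximal at $s=t$, which gives the equality. For the inequality, divide
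\[
\langle x(s)-x(t),\ox(s)-\ox(t)\rangle\ge\|\ox(s)-\ox(t)\|^2
\]
by $(s-t)^2$ and let $s\to t$.
\end{proof}

\section{Curves That Are Self-Contracted on Average}\label{sec:avg}

This section does not involve~\eqref{eq:aw}. Let $y:\bbR\to\bbR^n$ be continuous on $[0,\infty)$ and constant on $(-\infty,0)$, with a jump at $0$ allowed. Assume that $y(\bbR)\subset z^\star+D\bbB$ for some $z^\star\in\bbR^n$ and $D\ge0$. For $t\ge0$ and $z\in\bbR^n$ put
\[
W_t(z):=\int_{-\infty}^te^{s-t}\|y(s)-z\|^2\,ds,\quad
\omega(t):=\sqrt{W_t(y(t))}.
\]
The continuous function $\omega$ measures how far $y(t)$ is from its recent past. We call $y$ \emph{self-contracted on average} if
\begin{equation}\label{eq:sca}
\|y(t)-y(r)\|^2\le W_t(y(r))\qquad\forall\,0\le t\le r.
\end{equation}

\begin{theorem}\label{thm:avg}
There is a constant $a_n$, depending only on $n$, such that every curve $y$ as above that is self-contracted on average converges to a point and satisfies
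\[
\int_0^\infty\omega(t)\,dt\le a_nD.
\]
\end{theorem}

We first record two consequences of~\eqref{eq:sca}. Since
\begin{equation}\label{eq:dW}
\tfrac{d}{dt}W_t(z)=\|y(t)-z\|^2-W_t(z),
\end{equation}
the map $t\mapsto W_t(y(r))$ is non-increasing on $[0,r]$. Further, $z\mapsto\sqrt{W_t(z)}$ is $1$-Lipschitz by Minkowski's inequality. Hence, for $0\le t\le s\le r$,
\begin{equation}\label{eq:chain}
\begin{split}
\|y(s)-y(r)\|&\le\sqrt{W_s(y(r))}\le\sqrt{W_t(y(r))}\\
&\le\|y(t)-y(r)\|+\omega(t).
\end{split}
\end{equation}
Thus $y$ is self-contracted up to the error $\omega(t)$, which is not known in advance to be small. The next two lemmas show that a displacement much larger than this error shrinks the remainder of the curve, and that in the absence of such a displacement the error decays.

Set $A:=4n+5$. With $\sigma$ the uniform probability measure on the unit sphere, define
\[
w(t):=\int\sup_{r\ge t}\,\langle u,y(r)-z^\star\rangle\,d\sigma(u).
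\]
This is half the mean width of the convex hull of $y([t,\infty))$. It is non-increasing in $t$ and takes values in $[0,D]$.

\begin{lemma}\label{lem:width}
There is $c_n>0$ with the following property. Let $0\le t<t'$ and $\lambda\ge0$ be such that
\begin{equation}\label{eq:err}
\|y(s)-y(r)\|\le\|y(t)-y(r)\|+\lambda\quad\forall\,t'\le s\le r,
\end{equation}
and let $\delta:=\|y(t')-y(t)\|\ge A\lambda$. Then $w(t)-w(t')\ge c_n\delta$.
\end{lemma}

\begin{proof}
Assume $\delta>0$ and write $v(r):=y(r)-y(t)$ for $r\ge t'$. The triangle inequality and~\eqref{eq:err} with $s=t'$ give $\delta\le2\|v(r)\|+\lambda$. Therefore
\[
\|v(r)\|\ge\max\{(2n+2)\lambda,\ \delta/3\}.
\]
Squaring~\eqref{eq:err} yields, for $t'\le s\le r$,
\[
2\langle v(s),v(r)\rangle\ge\|v(s)\|^2-\lambda^2-2\lambda\|v(r)\|\ge-2\lambda\|v(r)\|.
\]
Hence the unit vectors $\hat v(r):=v(r)/\|v(r)\|$ have pairwise inner products at least $-\gamma^2$, where $\gamma:=(2n+2)^{-1/2}$.

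By Carath\'eodory's theorem, any point of their convex hull is a convex combination $\sum_{i=0}^n\alpha_i\hat v(r_i)$. Its squared norm is at least $\sum_i\alpha_i^2-\gamma^2\ge\frac1{n+1}-\gamma^2=\gamma^2$. Let $\xi$ be the point of least norm in the closed convex hull, and let $\hat\xi:=\xi/\|\xi\|$. By~\eqref{eq:vi}, $\langle\hat\xi,\hat v(r)\rangle\ge\|\xi\|\ge\gamma$ for all $r\ge t'$.

Every unit vector $u$ with $\|u+\hat\xi\|\le\gamma/2$ thus satisfies
\[
\langle u,y(r)-y(t)\rangle\le-\tfrac\gamma2\|v(r)\|\le-\tfrac\gamma6\delta\qquad\forall r\ge t'.
\]
On this spherical cap, the integrand of $w$ drops by at least $\gamma\delta/6$ from $t$ to $t'$. Elsewhere it does not increase. We may take $c_n$ to be $\gamma/6$ times the measure of the cap.
\end{proof}

\begin{lemma}\label{lem:dwell}
There is $T_n>0$ with the following property. Let $y$ be self-contracted on average and $\lambda:=\omega(t)>0$. If $\|y(s)-y(t)\|\le A\lambda$ and $\omega(s)\ge\lambda/2$ for all $s\in[t,t']$, then $t'-t\le T_n$.
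\end{lemma}

\begin{proof}
Cover $y(t)+A\lambda\bbB$ by at most $M_n:=(1+16A)^n$ closed balls of radius $\lambda/8$. One of them contains $y(s)$ for all $s$ in a non-empty compact set $J\subset[t,t']$ of measure $|J|\ge(t'-t)/M_n$. Let $r:=\max J$ and $z:=y(r)$.

On $[t,r]$, the function $s\mapsto W_s(z)$ is non-increasing. It starts at a value of at most $(A+1)^2\lambda^2$ by~\eqref{eq:chain}, and it ends at $\omega(r)^2\ge\lambda^2/4$. For $s\in J$, \eqref{eq:dW} shows that its derivative is at most $\lambda^2/16-\lambda^2/4\le-\lambda^2/6$. Therefore $|J|\le6(A+1)^2$, and $T_n:=6(A+1)^2M_n$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
If $\omega(t)=0$, then $y$ is constant on $(-\infty,t]$ and $\omega$ vanishes on $[0,t]$. We may thus assume that $\omega\not\equiv0$, and it suffices to bound $\int_{t_0}^\infty\omega\,dt$ for an arbitrary $t_0$ with $\omega(t_0)>0$. Note that $\omega>0$ on $[t_0,\infty)$.

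Given $t_k$, let $\lambda_k:=\omega(t_k)$, and let $t_{k+1}$ be the first time $s>t_k$ at which
\[
\omega(s)=\lambda_k/2\qquad\text{or}\qquad\|y(s)-y(t_k)\|=A\lambda_k.
\]
By Lemma~\ref{lem:dwell} this time exists, and $t_{k+1}-t_k\le T_n$. Taking $s=r$ in~\eqref{eq:chain} gives
\begin{equation}\label{eq:step}
\omega(r)\le(A+1)\lambda_k\qquad\forall r\in[t_k,t_{k+1}].
\end{equation}

Let $E$ be the set of indices $k$ for which the second equality holds at $t_{k+1}$. For $k\in E$, \eqref{eq:chain} and Lemma~\ref{lem:width} yield $c_nA\lambda_k\le w(t_k)-w(t_{k+1})$. Hence
\[
\sum_{k\in E}\lambda_{k+1}\le(A+1)\sum_{k\in E}\lambda_k\le\frac{2D}{c_n}.
\]
For $k\notin E$ we have $\lambda_{k+1}=\lambda_k/2$, and $\lambda_0\le2D$. Every partial sum $S$ of the $\lambda_k$ therefore satisfies $S\le2D+2D/c_n+S/2$, so that $\sum_k\lambda_k\le4(1+1/c_n)D$.

In particular, $\lambda_k\to0$. Because $\omega$ is continuous and positive on $[t_0,\infty)$, this forces $t_k\to\infty$. Now~\eqref{eq:step} shows that $\omega(t)\to0$ and that the integral bound holds with
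\[
a_n:=4(A+1)T_n(1+1/c_n).
\]
Finally, the mean $m(t):=\int_{-\infty}^te^{s-t}y(s)\,ds$ satisfies $\|\dot m\|=\|y-m\|\le\omega$. Thus $m$ converges, and $y$ has the same limit.
\end{proof}

\section{Problem Formulation \& Main Results}\label{sec:main}

We work under the following assumption, in which \emph{quasi-convex on $\calC$} means that the sets $\{x\in\calC\,|\,\Phi(x)\le c\}$ are convex.

\begin{assumption}\label{ass}
The set $\calC\subset\bbR^n$ is closed and convex. The cost $\Phi$ is continuously differentiable near $\calC$, is quasi-convex on $\calC$, and attains its minimum $\Phi^\star$ over $\calC$.
\end{assumption}

The vector field in~\eqref{eq:aw} is continuous, so solutions exist from every $x(0)\in\bbR^n$. We do not need uniqueness, and by a \emph{solution} we mean any maximal one. Let $z^\star$ be the minimizer of~\eqref{eq:prob} closest to $x(0)$, and define
\[
D:=\|x(0)-z^\star\|,\quad\Delta:=\Phi(\ox(0))-\Phi^\star,\quad\rho:=\frac{K\Delta}{D^2},
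\]
with $\rho:=0$ if $\Delta=0$. The number $\rho$ compares $K$ with the time scale $D^2/\Delta$ of the problem. Let $\Gamma_n:=1+4a_n$, which is of order $e^{O(n\ln n)}$.

Our first main result is the finiteness of the length.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\Phi$ be convex on $\calC$. For every $K>0$, every solution $x$ of~\eqref{eq:aw} is defined on $[0,\infty)$, its projection $\ox$ converges to a minimizer of~\eqref{eq:prob}, and
\begin{equation}\label{eq:main}
\len(\ox)\le D\Big(\Gamma_n+\sqrt{\tfrac12\ln_+\rho}\,\Big).
\end{equation}
Moreover, $\len(\ox;[K,\infty))\le\Gamma_nD$.
\end{theorem}

The unbounded term in~\eqref{eq:main} is thus incurred entirely during the first time constant. It cannot be improved.

\begin{theorem}\label{thm:lower}
For $\rho>0$, let $\Lambda_n(\rho)$ be the supremum of $\len(\ox)/D$ over all instances of Theorem~\ref{thm:upper} in $\bbR^n$ with this value of $\rho$. For every $n\ge3$, as $\rho\to\infty$,
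\[
\sqrt{\tfrac12\ln\rho}-o(1)\le\Lambda_n(\rho)\le\sqrt{\tfrac12\ln\rho}+\Gamma_n.
\]
The lower bound is realized by linear costs on three-dimensional polytopes, with $x(0)\in\calC$.
\end{theorem}

The last result does not require a convex cost. Its part~(ii) shows that the restriction $n\ge3$ above is necessary.

\begin{theorem}\label{thm:quasi}
Under Assumption~\ref{ass} and for every $K>0$, every solution $x$ of~\eqref{eq:aw} is defined on $[0,\infty)$ and converges to an equilibrium. Furthermore:
\begin{enumerate}
\item[(i)] on the set $I:=\{t\,|\,x(t)\in\calC\}$ of unsaturated times, $\len(\ox;I)\le\Gamma_nD$;
\item[(ii)] if $n\le2$, then $\len(\ox)\le\Gamma_nD$;
\item[(iii)] if $\nabla\Phi$ is $L$-Lipschitz on $\calC\cap(z^\star+D\bbB)$, then
\[
\len(\ox)\le\len(x)\le K\|\nabla\Phi(\ox(0))\|+(1+KL)\Gamma_nD.
\]
\end{enumerate}
\end{theorem}

Three examples delimit these results.

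\begin{remark}[Anti-windup is needed]\label{rem:infty}
Bolte and Pauwels~\cite[Sec.~5.4]{bp}, strengthening~\cite{torralba}, construct a smooth coercive convex $\phi:\bbR^2\to\bbR$ whose Tikhonov path $q(r):=\arg\min_q\{\phi(q)+r\|q\|^2\}$, $r\in(0,1)$, has infinite length. Let $\calC$ be the epigraph of $\phi$ and $\Phi(x):=x_3$. For $K=\infty$ and $x(0)=(0,0,\phi(0))$, the state descends the vertical axis at unit speed. By~\eqref{eq:vi}, the point of this axis at height $\phi(q(r))-\frac1{2r}$ projects to $(q(r),\phi(q(r)))$. This height is increasing in $r$, so $\len(\ox)=\infty$. By Theorem~\ref{thm:upper}, every finite $K$ makes the length finite on the same problem.
\end{remark}

\begin{remark}[The state can have infinite length]
Theorem~\ref{thm:upper} fails for $x$ in place of $\ox$. Let $q(t):=\sin t/(1+t)$, and choose a continuous $\beta:\bbR\to\bbR$ with $\beta(e^{-t})=-\dot q(t)-q(t)$ for $t\ge0$. Take $\calC:=[0,1]\times\{0\}$, $K=1$, and
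\[
\Phi(x):=\tfrac12x_1^2+\int_{x_1}^{x_1+x_2}\beta(u)\,du,
\]
which is continuously differentiable and convex on $\calC$. Then $x(t)=(e^{-t},q(t))$ solves~\eqref{eq:aw} and has infinite length.
\end{remark}

\begin{remark}[Prox-regularity is not enough]
The results do not extend to the prox-regular sets of~\cite{hdt}. Let $\calC$ be the unit sphere in $\bbR^3$. The planar example of Palis and de~Melo~\cite{pdm}, cut off and transported by the conformal stereographic projection, gives a smooth function on $\calC$ with a non-convergent gradient orbit. Extend it smoothly with compact support, and add a large multiple of $\|x\|^2$ to obtain a convex $\Phi$. For small $K$ and $x(0)\in\calC$, we have $\|x\|\in[\frac12,\frac32]$ at all times, and $-\|x\|\dot{\ox}$ is the spherical gradient of $\Phi$ at $\ox$. Hence $\ox$ traverses the non-convergent orbit.
\end{remark}

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:quasi}}\label{sec:upper}

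The curve $t\mapsto x(Kt)$ solves~\eqref{eq:aw} with time constant $1$ and cost $K\Phi$. This substitution preserves lengths, $D$, and $\rho$, and it replaces $L$ by $KL$. We therefore take $K=1$ in this section. Assumption~\ref{ass} holds throughout.

\subsection{Self-Contractedness on Average}

Write $f(t):=\Phi(\ox(t))$. By Lemma~\ref{lem:proj}, almost everywhere,
\begin{equation}\label{eq:descent}
\dot f=\langle\nabla\Phi(\ox)+x-\ox,\dot{\ox}\rangle=-\langle\dot x,\dot{\ox}\rangle\le-\|\dot{\ox}\|^2.
\end{equation}
For $z\in\calC$, let $G_z(t):=\langle\nabla\Phi(\ox(t)),\ox(t)-z\rangle$. From~\eqref{eq:aw} and~\eqref{eq:V} we obtain
\begin{equation}\label{eq:dV}
\tfrac{d}{dt}V_z(x)=-2G_z-\big(V_z(x)-\|\ox-z\|^2\big)\le-2G_z.
\end{equation}
Quasi-convexity implies $G_z(t)\ge0$ whenever $\Phi(z)\le f(t)$.

\begin{proposition}\label{prop:sca}
Every solution $x$ is defined on $[0,\infty)$ and converges to an equilibrium. The curve $y$ given by $y(t):=\ox(t)$ for $t\ge0$ and $y(t):=x(0)$ for $t<0$ lies in $z^\star+D\bbB$ and is self-contracted on average.
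\end{proposition}

\begin{proof}
By~\eqref{eq:dV}, $V_{z^\star}(x(t))$ is non-increasing, so~\eqref{eq:Vb} gives $\|\ox(t)-z^\star\|\le D$. With $H(p):=p-\nabla\Phi(p)$, variation of constants reads
\begin{equation}\label{eq:voc}
x(t)=e^{-t}x(0)+\int_0^te^{s-t}H(\ox(s))\,ds.
\end{equation}
Thus $x$ is bounded and exists for all times.

Next, multiply the equality in~\eqref{eq:dV} by $e^t$ and integrate. Using the lower bound of~\eqref{eq:Vb} at time $t$ and the upper bound at time $0$, we find for all $z\in\calC$ that
\begin{equation}\label{eq:key}
\|\ox(t)-z\|^2+2\int_0^te^{s-t}G_z(s)\,ds\le W_t(z).
\end{equation}
If $z=\ox(r)$ with $r\ge t$, then $\Phi(z)\le f(s)$ for $s\le t$ by~\eqref{eq:descent}. The integral is then non-negative, which proves~\eqref{eq:sca}.

By Theorem~\ref{thm:avg}, $\ox$ has a limit $p$. By~\eqref{eq:voc}, $x$ converges to $H(p)$. Continuity gives $P_\calC(H(p))=p$, so $H(p)$ is an equilibrium.
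\end{proof}

From now on, $\omega$ and $w$ refer to this curve $y$.

\subsection{Convex Costs}

If $\Phi$ is convex on $\calC$, then
\begin{equation}\label{eq:cvx}
G_z(t)\ge f(t)-\Phi(z)\qquad\forall z\in\calC.
\end{equation}
This allows us to bound the length over a unit time interval by $\omega$, which rules out fast oscillations of small amplitude.

\begin{lemma}\label{lem:late}
If $\Phi$ is convex on $\calC$, then $\len(\ox;[1,\infty))\le4a_nD$.
\end{lemma}

\begin{proof}
Taking $z=\ox(t)$ in~\eqref{eq:key} and using~\eqref{eq:cvx} gives
\[
2\int_0^te^{s-t}\big(f(s)-f(t)\big)\,ds\le\omega(t)^2,
\]
where the integrand is non-negative. Let $k\ge1$ be an integer and $t\in[k+1,k+2]$. For $s\in[k-1,k]$ we have $e^{s-t}\ge e^{-3}$ and, by~\eqref{eq:descent} and the Cauchy--Schwarz inequality,
\[
f(s)-f(t)\ge\int_k^{k+1}\|\dot{\ox}(r)\|^2\,dr\ge\len(\ox;[k,k+1])^2.
\]
Hence $\len(\ox;[k,k+1])\le\sqrt{e^3/2}\,\omega(t)\le4\omega(t)$. Integrate over $t\in[k+1,k+2]$, sum over $k$, and apply Theorem~\ref{thm:avg}.
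\end{proof}

\begin{lemma}\label{lem:early}
If $\Phi$ is convex on $\calC$, then
\[
\len(\ox;[0,1])\le D\Big(1+\sqrt{\tfrac12\ln_+\rho}\,\Big).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:descent},
\begin{equation}\label{eq:tail}
\int_t^\infty\|\dot{\ox}(s)\|^2\,ds\le f(t)-\Phi^\star\le\Delta.
\end{equation}
We may therefore assume $\Delta>0$, and hence $D>0$. Integrating~\eqref{eq:dV} for $z=z^\star$ and using~\eqref{eq:Vb} and~\eqref{eq:cvx} gives $\int_0^\infty(f-\Phi^\star)\,dt\le D^2/2$. Together with~\eqref{eq:tail} and Tonelli's theorem, this yields
\[
\int_0^\infty t\,\|\dot{\ox}(t)\|^2\,dt\le\tfrac12D^2.
\]
Let $\tau:=\min\{1,D^2/\Delta\}$, so that $\ln(1/\tau)=\ln_+\rho$. By the Cauchy--Schwarz inequality, $\len(\ox;[0,\tau])\le\sqrt{\tau\Delta}\le D$ and
\[
\len(\ox;[\tau,1])^2\le\int_\tau^1t\,\|\dot{\ox}\|^2\,dt\int_\tau^1\frac{dt}t\le\tfrac12D^2\ln_+\rho.\qedhere
\]
\end{proof}

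Lemmas~\ref{lem:late} and~\ref{lem:early} give both length bounds of Theorem~\ref{thm:upper}. The limit $p$ of $\ox$ satisfies $P_\calC(p-\nabla\Phi(p))=p$, so it is a minimizer by~\eqref{eq:vi} and convexity. This proves Theorem~\ref{thm:upper}.

\subsection{Quasi-Convex Costs}

In view of Proposition~\ref{prop:sca}, only (i)--(iii) of Theorem~\ref{thm:quasi} remain. Note that $\Gamma_n\ge\max\{a_n,2\pi+1/c_n\}$.

\begin{proof}[Proof of (i)]
Let $t\in I$, $t\le s\le r$, and $z:=\ox(r)$. By~\eqref{eq:descent} and~\eqref{eq:dV}, $V_z(x(\cdot))$ is non-increasing on $[0,r]$. Since $x(t)=\ox(t)$,
\[
\|\ox(s)-z\|^2\le V_z(x(s))\le V_z(x(t))=\|\ox(t)-z\|^2.
\]
Thus Lemma~\ref{lem:width} applies with $\lambda=0$ and any $t'>t$. Letting $t'\to t$ shows that $c_n\|\dot{\ox}\|\le-\dot w$ almost everywhere on $I$. As $w$ is non-increasing with values in $[0,D]$, we conclude that $\len(\ox;I)\le D/c_n$.
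\end{proof}

\begin{proof}[Proof of (ii)]
If $\ox(t_1)=\ox(t_2)$, then $\ox$ is constant on $[t_1,t_2]$ by~\eqref{eq:descent}. Hence $\ox$ is injective on the set of times at which $\dot{\ox}$ exists and is non-zero.

For $t\notin I$, the point $\ox(t)$ lies on the boundary of $\calC$, and therefore on that of the convex set $\calC\cap(z^\star+D\bbB)$. If $n\le2$, the latter boundary has one-dimensional Hausdorff measure at most $2\pi D$. The area formula gives $\len(\ox;[0,\infty)\setminus I)\le2\pi D$. Adding the bound $D/c_n$ from the proof of (i) yields the claim.
\end{proof}

\begin{proof}[Proof of (iii)]
From $\dot x=H(\ox)-x$ and~\eqref{eq:voc},
\begin{align*}
\dot x(t)={}&e^{-t}\big(H(\ox(t))-x(0)\big)\\
&+\int_0^te^{s-t}\big(H(\ox(t))-H(\ox(s))\big)\,ds.
\end{align*}
Since $\|\ox(t)-\ox(0)\|\le\|\ox(t)-x(0)\|$, we have
\[
\|H(\ox(t))-x(0)\|\le\|\nabla\Phi(\ox(0))\|+(1+L)\|\ox(t)-x(0)\|.
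\]
Further, $H$ is $(1+L)$-Lipschitz on $\calC\cap(z^\star+D\bbB)$. Recalling that $y(s)=x(0)$ for $s<0$ and applying Jensen's inequality, we obtain
\[
\|\dot x(t)\|\le e^{-t}\|\nabla\Phi(\ox(0))\|+(1+L)\,\omega(t).
\]
Theorem~\ref{thm:avg} now bounds $\len(x)$, and $\len(\ox)\le\len(x)$ because $P_\calC$ is $1$-Lipschitz.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound it suffices to treat $n=3$, since an instance can be embedded in $\bbR^3\times\{0\}\subset\bbR^n$. We build a polytope onto which the vertical axis projects in a long zigzag. For large $K$, the state stays close to this axis until the zigzag is complete.

\subsection{A Zigzag Polytope}

Fix an integer $b\ge2$ and let $N:=b^2$. Starting from $u_0:=1$ and $h_0:=2b^{-2}$, define
\begin{gather*}
m_k:=b^{-2}(1-1/b)^k,\qquad u_{k+1}:=u_k+b/u_k,\\
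h_{k+1}:=h_k+\tfrac12(m_k+m_{k+1})(u_{k+1}-u_k).
\end{gather*}
For $k=0,\dots,N$, put
\[
p_k:=\big(u_k,\tfrac12(-1)^k,h_k\big),\qquad\tau_k:=h_k+u_k/m_k.
\]
The sequences $u_k$, $h_k$, and $\tau_k$ are positive and strictly increasing, and $m_k$ is decreasing. Let $\calC$ be the convex hull of $\{0,p_0,\dots,p_N\}$, and let $e_3:=(0,0,1)$.

\begin{lemma}\label{lem:zigzag}
For $k=0,\dots,N$, we have $P_\calC(\tau_ke_3)=p_k$.
\end{lemma}

\begin{proof}
We check~\eqref{eq:vi} for $z=p_j$ and for $z=0$. Let
\begin{align*}
\eta_k&:=\tau_ke_3-p_k=\big(-u_k,-\tfrac12(-1)^k,u_k/m_k\big),\\
g_{kj}&:=m_k(u_j-u_k)-(h_j-h_k).
\end{align*}
Then
\begin{equation}\label{eq:gap}
\langle\eta_k,p_j-p_k\rangle\le\frac12-\frac{u_k}{m_k}\,g_{kj}.
\end{equation}
For $j\ne k$, the definition of $h$ gives
\[
g_{kj}=\sum_{i=\min\{j,k\}}^{\max\{j,k\}-1}\Big|m_k-\frac{m_i+m_{i+1}}2\Big|\,(u_{i+1}-u_i).
\]
Keep only the term $i=k$ if $j>k$, or the term $i=k-1$ if $j<k$. This term equals
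\[
\tfrac12(m_i-m_{i+1})(u_{i+1}-u_i)=\frac{m_i}{2u_i}\ge\frac{m_k}{2u_k}.
\]
Hence the right-hand side of~\eqref{eq:gap} is non-positive.

Next, $g_{k0}\ge0$ implies $h_k-m_ku_k\ge h_0-m_k\ge m_k$. Therefore
\[
\langle\eta_k,0-p_k\rangle=\frac14-\frac{u_k}{m_k}(h_k-m_ku_k)\le\frac14-u_k<0.\qedhere
\]
\end{proof}

\subsection{Length of the Projected Trajectory}

Take $\Phi(x):=-x_3$ and $x(0):=0$. The unique minimizer is $p_N$, so $D=\|p_N\|$ and $\Delta=h_N$. Moreover, $\calC\subset D\bbB$.

\begin{proposition}\label{prop:follow}
If $K\ge K_b:=N\tau_ND$, then $\len(\ox)\ge N-2$.
\end{proposition}

\begin{proof}
With $\theta(t):=K(1-e^{-t/K})$, variation of constants gives
\[
x(t)=\theta(t)e_3+\frac1K\int_0^te^{(s-t)/K}\,\ox(s)\,ds.
\]
Hence $\|x(t)-\theta(t)e_3\|\le\theta(t)D/K$. Since $K>\tau_N$, there are times $t_0<\dots<t_N$ with $\theta(t_k)=\tau_k$. Lemma~\ref{lem:zigzag} then shows that
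\[
\|\ox(t_k)-p_k\|\le\tau_ND/K\le1/N.
\]
The second coordinates of $p_k$ and $p_{k+1}$ differ by one, so $\len(\ox)\ge N(1-2/N)$.
\end{proof}

It remains to estimate $D$, $\Delta$, and $K_b$ as $b\to\infty$. Since $u_k\ge1$ and $\sum_km_k\le1/b$,
\[
2b^{-2}\le\Delta=h_N\le2b^{-2}+b\sum_km_k\le2.
\]
The identity $u_{k+1}^2=u_k^2+2b+b^2/u_k^2$ gives $u_k^2\ge1+2bk$. Inserting this back into the identity, we find
\[
2b^3\le u_N^2\le1+2b^3+b^2+\tfrac b2(1+\ln N).
\]
Thus $D^2=2b^3(1+O(1/b))$. By Proposition~\ref{prop:follow}, for all $K\ge K_b$,
\begin{equation}\label{eq:low}
\len(\ox)/D\ge\sqrt{b/2}-O(b^{-1/2}).
\end{equation}
Further, $\ln(1/m_N)=b+O(\ln b)$, and so $\ln\tau_N=b+O(\ln b)$. The value $\rho_b:=K_b\Delta/D^2=N\tau_N\Delta/D$ therefore satisfies $\ln\rho_b=b+O(\ln b)$.

Given a large $\rho$, let $b$ be the largest integer with $\rho_b\le\rho$, and run the corresponding instance with $K:=\rho D^2/\Delta\ge K_b$. Since $\rho<\rho_{b+1}$, we have $\ln\rho\le b+O(\ln b)$. Now~\eqref{eq:low} yields
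\[
\Lambda_3(\rho)\ge\sqrt{\tfrac12\ln\rho}-O\Big(\frac{\ln b}{\sqrt b}\Big).
\]
As $b\to\infty$ when $\rho\to\infty$, Theorem~\ref{thm:lower} follows.

\section{Conclusions}\label{sec:concl}

On convex problems, anti-windup turns a possibly infinite actuator movement into a finite one, whatever its time constant. In dimension three and higher, the worst-case movement grows exactly like the square root of the logarithm of the time constant, and in the plane it stays bounded. We have made no attempt to optimize $\Gamma_n$. We do not know whether the length is finite for quasi-convex costs when $n\ge3$ and the gradient is merely continuous. It is also open whether the same bounds hold for sampled implementations of~\eqref{eq:aw}, or for the variable-metric schemes of~\cite{oblique}.

\begin{thebibliography}{99}
\bibitem{hdt} A. Hauswirth, F. D\"orfler, and A. Teel, ``On the differentiability of projected trajectories and the robust convergence of non-convex anti-windup gradient flows,'' arXiv:2003.02551, 2020.
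\bibitem{oblique} A. Hauswirth, F. D\"orfler, and A. Teel, ``Anti-windup approximations of oblique projected dynamics for feedback-based optimization,'' arXiv:2003.00478, 2020.
\bibitem{survey} A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. D\"orfler, ``Optimization algorithms as robust feedback controllers,'' arXiv:2103.11329, 2021.
\bibitem{mp} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol. 38, pp. 211--227, 1991.
\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, ``Rectifiability of self-contracted curves in the Euclidean space and applications,'' \emph{J. Geom. Anal.}, vol. 25, pp. 1211--1239, 2015.
\bibitem{lmv} M. Longinetti, P. Manselli, and A. Venturi, ``On steepest descent curves for quasi convex families in $\bbR^n$,'' \emph{Math. Nachr.}, vol. 288, pp. 420--442, 2015.
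\bibitem{nesterov} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol. 120, pp. 221--259, 2009.
\bibitem{ms} P. Mertikopoulos and M. Staudigl, ``On the convergence of gradient-like flows with noisy gradient input,'' \emph{SIAM J. Optim.}, vol. 28, pp. 163--197, 2018.
\bibitem{torralba} D. Torralba, ``Convergence \'epigraphique et changements d'\'echelle en analyse variationnelle et optimisation,'' Ph.D. dissertation, Universit\'e Montpellier II, 1996.
\bibitem{bp} J. Bolte and E. Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' arXiv:2001.07999, 2020.
\bibitem{bc} R. I. Bo\c{t} and E. R. Csetnek, ``A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function,'' arXiv:1507.01416, 2015.
\bibitem{robinson} S. M. Robinson, ``Normal maps induced by linear transformations,'' \emph{Math. Oper. Res.}, vol. 17, pp. 691--714, 1992.
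\bibitem{om} W. Ouyang and A. Milzarek, ``A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization,'' arXiv:2106.09340, 2021.
\bibitem{dls} A. Daniilidis, O. Ley, and S. Sabourau, ``Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions,'' \emph{J. Math. Pures Appl.}, vol. 94, pp. 183--199, 2010.
\bibitem{gbr} C. Gupta, S. Balakrishnan, and A. Ramdas, ``Path length bounds for gradient descent and flow,'' arXiv:1908.01089, 2019.
\bibitem{bd} A. B\"ohm and A. Daniilidis, ``Ubiquitous algorithms in convex optimization generate self-contracted sequences,'' arXiv:2003.04201, 2020.
\bibitem{ddd} A. Daniilidis, R. Deville, and E. Durand-Cartagena, ``Metric and geometric relaxations of self-contracted curves,'' \emph{J. Optim. Theory Appl.}, vol. 182, pp. 81--109, 2019.
\bibitem{ryu} E. K. Ryu, ``Nesterov flow may travel infinitely long to converge to a minimizer,'' arXiv:2604.06651, 2026.
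\bibitem{brezis} H. Brezis, \emph{Op\'erateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert}. North-Holland, 1973.
\bibitem{pdm} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\end{thebibliography}

\end{document}
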